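Claude

*Autonomous unpublished manuscript*

Research Article

# The Number of Communication Rounds Needed for the Mixed Complementarity Problem of Multiperiod Real-Time Pricing

The real-time prices of a market with $N$ users, whose loads may extend over $K$ periods, solve a strongly monotone nonsmooth equation built from median functions. This paper determines how many rounds are needed to solve it exactly when, in each round, the provider broadcasts and the users return one joint report of $W$ words. For fixed $K$ and $(\log N)^{c_K}\le W\le N$, with a suitable constant $c_K$, the best randomized protocol needs $\Theta((\log N/\log W)^K)$ rounds in the worst case. The lower bound, which is the main result, allows unlimited computation and uses numbers of polylogarithmic length. For $W=N^\delta$ with small fixed $\delta$, it persists when all generalized Jacobians have their eigenvalues in $[1,2]$. When $K$ is a small multiple of $\sqrt{\log N}$, reports of length polynomial in $K$ and the word length force $2^K-1$ rounds. The lower bound extends to streaming least absolute deviations regression. It separates both problems from linear programming, where the exponent is one in every fixed dimension.

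## 1. Introduction

*1.1. Background and Motivation.* Consider an energy provider and $N$ users over $K$ periods. User $j$ has a load profile $a_j\in\mathbb R^K_+$. It chooses an intensity $x_j\in[l_j,u_j]$, consumes $x_ja_j$, and gains the utility $\omega_jx_j-\alpha_jx_j^2/2$, where $\alpha_j>0$. The provider generates $G\in\mathbb R^K$ at the cost $\|G-b\|^2/(2\beta)$, where $\beta>0$.

Maximizing utility minus cost subject to $G=\sum_jx_ja_j$ leads to a mixed complementarity problem, whose multiplier $p$ is the vector of real-time prices. Eliminating $x$ and $G$ gives

$$H(p):=\beta p+b-\sum_{j=1}^N a_j\,\mathrm{mid}\Big(l_j,u_j,\frac{\omega_j-a_j^Tp}{\alpha_j}\Big)=0, \tag{1}$$

where mid is the median of three numbers. This equation has a unique solution $p^*$. If all profiles are coordinate vectors, the market is essentially the welfare model of Samadi et al. [1], and (1) splits into $K$ scalar equations. General profiles describe appliances and block orders that run through several periods.

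Song and Gao [2] proposed a nonsmooth Levenberg–Marquardt (LM) algorithm for the median reformulation and applied it to real-time pricing. They aimed at accurate prices in few iterations, without the error introduced by smoothing. In a smart grid the data stay with the users, so each iteration costs a round of communication. This raises a question that no comparison of particular algorithms can answer: how few rounds can any method use?

*1.2. Related Work and Challenge.* The arithmetic cost of (1) is well studied. Using multidimensional search [3], Megiddo and Tamir [4] solved separable convex quadratic programs with a fixed number of constraints in linear time. Végh [5] gave a strongly polynomial algorithm for network constraints. Cui et al. [6] recently obtained an operation count depending only on the constraint matrix. For block-structured linear programs with $K$ linking constraints, Cslovjecsek et al. [7] gave a parallel algorithm whose time contains the factor $(\log N)^{K+1}$.

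Exponents of this kind come from nesting one search per dimension, and for linear programming they are avoidable. With $K$ variables, $N$ inequalities and about $N^\delta$ words of memory, Chan and Chen [8] used $O_K(\delta^{-(K-1)})$ passes over the data. Assadi et al. [9] reduced this to $O(K/\delta)$. To our knowledge, the lower bounds available in fixed dimension are all linear in $1/\delta$. They concern selection [10, 11] and planar linear programming [9]. Other lower bounds count total communication [12, 13], or require the number of goods to be comparable to the number of bidders [14].

One might therefore expect the nesting to be avoidable for (1) too. We prove that it is not. In the model of Section 2, with general nonnegative profiles, the following statements hold in the worst case.

(i) For fixed $K$ and reports of $W$ words, where $(\log N)^{c_K}\le W\le N$, exact prices take $\Theta((\log N/\log W)^K)$ rounds.

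(ii) For fixed $K$ and $\delta<1/(2K)$, and large $N$, reports of $N^\delta$ bits require at least $(K\delta)^{-K}-1$ rounds. This holds even for $O(\log N)$-bit data and generalized Jacobians with eigenvalues in $[1,2]$.

(iii) If reports have length polynomial in $K$ and the word length, the number of rounds cannot be polynomial in $K$ and $\log N$.

The upper bound adapts known techniques [3, 8, 15] and is included to show tightness. The lower bound borrows the hiding of a genuine record among decoys from round elimination [9, 14, 16]. Its reduction from many parties to one is in the spirit of [17]. The new ingredient is a family of tilted load profiles with which $K(q-1)$ layers of decoys sustain $q^K-1$ rounds.

Section 2 defines the model. Section 3 gives the algorithm. Section 4 constructs the hard problems and proves the lower bounds. Section 5 derives (i)–(iii) and a consequence for regression.

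## 2. Preliminaries

Logarithms are binary. A market has *word length* $L\ge\log N$ if $\beta,\omega_j,l_j,u_j,1/\alpha_j$ and the entries of $b$ and $a_j$ are integer multiples of $2^{-L}$ of absolute value at most $2^L$. The provider knows $\beta$ and $b$, and each user knows its own data.

A *round with $S$-bit reports* has two parts.

(i) The provider broadcasts a message of arbitrary length.

(ii) A report of $S$ bits is handed from user to user in a fixed order and then delivered to the provider. Each user may rewrite it arbitrarily.

All participants may use randomness, unlimited memory and unlimited computation. After the last round, the provider outputs a price. A report of $W$ *words* has $WL$ bits. Such reports can carry sums, extrema, random samples or sketches. A pass of a streaming algorithm with $S$ bits of memory is also a round.

The map $H$ is the gradient of the $\beta$-strongly convex function

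$$\phi(p)=\frac\beta2\|p\|^2+b^Tp+\sum_j\max_{l_j\le x\le u_j}\Big\{(\omega_j-a_j^Tp)x-\frac{\alpha_j}2x^2\Big\}.$$

For an affine subspace $F$, let $p_F$ minimize $\phi$ on $F$. Strong convexity gives

$$\|p_F-z\|\le\|H(z)\|/\beta,\qquad z\in F. \tag{2}$$

We use the chain rule, data processing and the following standard facts [18]. Here $d_{TV}$ is total variation distance and $I$ is mutual information.

(i) If $\Lambda$ is the ratio of the densities of $P$ and $P'$, then $d_{TV}(P,P')=\mathbb E_{P'}(1-\Lambda)_+$.

(ii) Pinsker's inequality gives $d_{TV}(P,P')\le\sqrt{D(P\|P')/2}$.

(iii) If $X^1,\dots,X^r$ are independent given $E$, and $\Pi$ is a string of $n$ bits, then

$$\sum_{i=1}^r I(\Pi;X^i\mid E)\le n. \tag{3}$$

## 3. The Algorithm and Its Number of Rounds

In this section, all constants may depend on $K$. The algorithm locates $p_F$ by solving problems of lower dimension and then takes one nonsmooth Newton step.

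**Lemma 1.** *Let $g$ be a nonconstant affine function on $F$, and let $z=p_{F\cap\{g=0\}}$. Then $H(z)^T(p-z)=\mu g(p)$ on $F$ for some $\mu$, and $\operatorname{sign}g(p_F)=-\operatorname{sign}\mu$.*

*Proof.* The identity is the optimality condition for $z$. If $\mu=0$, then $z=p_F$. Otherwise $z\ne p_F$, and $0>\phi(p_F)-\phi(z)\ge\mu g(p_F)$. □

The *kinks* are the $2N$ affine functions $(\omega_j-a_j^Tp)/\alpha_j-l_j$ and $(\omega_j-a_j^Tp)/\alpha_j-u_j$. A kink *crosses* a simplex if it takes both positive and negative values there. The algorithm keeps a list $\Sigma$ of simplices containing $p_F$. A kink is *open* if it crosses all of them.

If $\dim F=k\ge1$, parametrize $F$ by $k$ coordinates and use (2) to fix a cube containing $p_F$. A *corner* of a set of kinks is a point of $F$ determined uniquely by $k$ equations, each of which sets one of these kinks to zero or defines a facet of the cube.

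Given $\rho\in[\log N,N]$, put $d=\lfloor\log_\rho(2N)\rfloor+1$ and $n=\lceil C\rho\log N\rceil$, where $C$ is a large constant.

> **Step 0.** Give an affine subspace $F$ of dimension $k$. If $k=0$, set $\Sigma=\{F\}$ and go to Step 4. Otherwise, set $\Sigma=\emptyset$ and perform Steps 1–3 $d$ times.
>
> **Step 1.** In one round, draw $n$ open kinks independently and uniformly by reservoir sampling. Draw none if no kink is open.
>
> **Step 2.** List the simplices that are spanned by corners of the sample and crossed by no sampled kink. Describe each by the signs of $k+1$ nonconstant affine functions $g$. Run the algorithm on all the subspaces $F\cap\{g=0\}$ simultaneously.
>
> **Step 3.** Find the signs of all $g(p_F)$ by Lemma 1. Add to $\Sigma$ a listed simplex containing $p_F$.
>
> **Step 4.** Each user deduces from $\Sigma$ an affine piece of its demand that is active at $p_F$. In one round, sum these pieces to obtain an affine piece $Vp+c$ of $H$. Return the point $p\in F$ at which $Vp+c$ is normal to $F$, together with $Vp+c$.

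ALGORITHM 1: Nested search with a final Newton step.

**Theorem 1.** *For every $K$, there is a constant $c_K\ge1$ with the following property. Let $N\ge4$ and $\log N\le\rho\le N$. On every market of word length $L$, Algorithm 1 with $F=\mathbb R^K$ returns $p^*$ with probability at least $2/3$. It uses at most $2(\log_\rho N+3)^K$ rounds, with broadcasts and reports of at most $\rho^{c_K}L$ bits.*

*Proof.* Give each sampled kink a weak sign that is valid at $p_F$. These conditions cut out of the cube a polytope whose vertices are corners. By Carathéodory's theorem, the simplex required in Step 3 exists.

For a given $F$, corners of all the kinks span at most $(2N+2K)^{K(K+1)}$ simplices. A simplex crossed by more than a fraction $1/\rho$ of the open kinks avoids the sample with probability at most $e^{-n/\rho}$. The recursion has at most $(CN)^{O(1)}$ sampling steps. Hence, for large $C$, with probability at least $2/3$ every repetition divides the number of open kinks by at least $\rho$.

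In that event no kink is open in Step 4, because $\rho^d>2N$. Each user then knows weak signs of both its kinks at $p_F$, and these determine an active piece. Thus $Vp_F+c=H(p_F)$. Since $V\succeq\beta I$, Step 4 returns $p_F$ and $H(p_F)$.

The numbers of rounds satisfy $R_0=1$ and $R_k=d(1+R_{k-1})+1$. Therefore $R_K+1\le2(d+1)^K\le2(\log_\rho N+3)^K$.

At most $\rho^{O(1)}$ calls are active at once, and each exchanges $\rho^{O(1)}$ numbers. The simplices of a call are computed only from $F$, its cube and the original kinks. Bit lengths therefore grow by a constant factor per level of recursion and remain $O(L)$. □

## 4. Hard Problems and the Lower Bound

Fix integers $K\ge1$, $q\ge2$, $S\ge1$ and $N$ such that

$$T:=q^K-1\ge2,\qquad r:=100\,T^4S,\qquad N\ge10KT\,r^{K(q-1)}. \tag{4}$$

Let $B$ be the power of two in $[2N^2,4N^2)$. Note that $K\le T\le N/r$, $r\ge1600$ and $B\le N^3$. Number the periods $0,\dots,K-1$, with coordinate vectors $e_k$.

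The price will be a sum of $T+1$ random increments, and the users will form $T$ groups. Group $t$ holds a table indexed by values of one linear form $w_t^Tp$. One entry is genuine and contains the key to the next increment. To keep the group from recognizing that entry, decoys must branch off whenever something about $w_t^Tp$ becomes public. Each branching multiplies the size of the table by $r$. We choose the forms so that at most $K(q-1)$ branchings are needed.

For $1\le s\le T$, let the *level* $k(s)$ be the largest $k$ such that $q^k$ divides $s$. Put $k(T+1)=0$. For $t\le T$, call $h\le t$ a *record* of $t$ if $k(s)\le k(h)$ for all $s\in[h,t]$. Write the records of $t$ as $h_1<\dots<h_d=t$, and put $h_0=0$.

Among $q$ consecutive multiples of $q^k$, one has level greater than $k$. Thus each level has at most $q-1$ records, and

$$d\le K(q-1). \tag{5}$$

If $h_{i-1}<s<h_i$, then $h_i$ is the first point of $[s,t]$ at which the level is maximal. In particular, $k(s)<k(h_i)$.

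**Assumption 1.** We are given vectors $v_s=\sigma_se_{k(s)}$ with $\sigma_s>0$ for $s\le T+1$, and positive integer vectors $w_t$ for $t\le T$. Write $c_{ts}=w_t^Tv_s$.

(i) The entries of $\sum_sv_s$ are less than 2. Moreover, $c_{tt}\ge B$, and $c_{ts}\le1$ for $s>t$.

(ii) For every $t$, we have $c_{ts}\le c_{th_i}/B$ whenever $h_{i-1}<s<h_i$.

(iii) The random variables $Z_1,\dots,Z_{T+1}$ are independent, and $Z_s$ has a component $\xi_s$ uniform on $[0,1)$. For $t\le T$, the *key* $\pi_t$ is a function of $Z_{\le t+1}$. It is uniform on a set $\Omega_t$ and independent of $(Z_{<t},\xi_t)$.

Under this assumption, define

$$p^\circ=\sum_{s\le T+1}\xi_sv_s,\qquad y_t=\sum_{s\le t}c_{ts}\xi_s,\qquad \theta_{ti}=\Big(\sum_{h_{i-1}<s\le h_i}\frac{c_{ts}}{c_{th_i}}\xi_s\Big)\bmod1.$$

Then $p^\circ\in[0,2)^K$, and

$$0\le w_t^Tp^\circ-\lfloor y_t\rfloor\le T+1. \tag{6}$$

The table $X_t$ is a complete $r$-ary tree of depth $d$, the number of records of $t$. Every node below the root has a label in $[0,1)$, and every leaf also has a key in $\Omega_t$. Choose a *genuine path* $J_t$ from the root to a leaf uniformly at random, independently of everything else. Put $\theta_{t1},\dots,\theta_{td}$ and $\pi_t$ on this path, and draw all other labels and keys independently and uniformly. The path is not marked in $X_t$.

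A leaf whose path has labels $\theta_1,\dots,\theta_d$ has the *position* $\lfloor\sum_ic_{th_i}\theta_i\rfloor$. By (4) and (5), each tree has at most $N/(10KT)$ leaves.

**Lemma 2.** *With probability at least $0.99$, the following holds for all $t$. The genuine leaf of $X_t$ has position $\lfloor y_t\rfloor$, and the position of every other leaf differs from it by at least $10T$.*

*Proof.* Suppose that $\xi_s<1-T/B$ for all $s\le T$. By Assumption 1(ii), reduction modulo 1 then changes no $\theta_{ti}$, which proves the first claim.

The last label of any other leaf is uniform and independent of all other labels, and its coefficient is $c_{tt}\ge B$. That leaf violates the second claim with probability at most $20T/B$. The total failure probability is at most $(T^2+20TN)/B\le11/r<0.01$. □

A random market is *built from the trees* if $\beta$ is constant, $b$ is a function of $Z_1$, and the data of group $t$ are a function of $X_t$. The groups occupy fixed consecutive blocks of at least $\lfloor N/T\rfloor$ users. The report visits them in the order $T,T-1,\dots,1$. Spare users have $a_j=0$, $l_j=\omega_j=0$ and $u_j=\alpha_j=1$.

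**Lemma 3.** *Run any protocol with $R\le T-1$ rounds and $S$-bit reports on a market built from the trees. Let $\hat\xi$ be any function of the provider's final information and $Z_{\le R+1}$. Then*

$$\Pr\big[\,|\hat\xi-\xi_{R+2}|\le2/B\,\big]\le0.06.$$

*Proof.* By conditioning on its randomness, we may assume that the protocol is deterministic. Its *transcript* consists of $b$ followed by the reports leaving the successive groups. The transcript determines all broadcasts. Hence each report of group $t$ is a function of $X_t$ and the preceding transcript.

*Step 1: an ideal process.* Let $O_t$ be the path $J_t$ together with its labels and key. For $s\ge t$, put $O_{ts}=O_t$. For $s<t$, let $O_{ts}$ be the initial part of $O_t$ consisting of the depths $i$ with $h_i\le s$. Two facts will be used.

(A) $O_{ts}$ is a function of $J_t$ and $Z_{\le s+1}$. If $s<t$, it is a function of $J_t$ and $Z_{\le s}$.

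(B) If $s<t$, then, given $Z_{\le s}$ and all the paths, the labels and key of $O_t$ outside $O_{ts}$ are independent and uniform.

Fact (A) follows from the definitions. For (B), observe that $\theta_{ti}$ is $\xi_{h_i}$ shifted modulo 1 by a function of $Z_{<h_i}$. It is therefore uniform given $Z_{<h_i}$, which determines the earlier labels. The key is uniform given $(Z_{<t},\xi_t)$, which determines all the labels.

For a partial transcript $\tau$, let $A_t(\tau)$ be the set of trees with which group $t$ would send each report attributed to it in $\tau$. For a labelled initial path $o$, let $\mu_t(\cdot\mid o)$ be the law of a tree that agrees with $o$ and is independent and uniform elsewhere. When group $t$ is next to speak, define

$$\nu_t(m\mid\tau,o)=\frac{\mu_t(A_t(\tau m)\mid o)}{\mu_t(A_t(\tau)\mid o)}.$$

If the denominator vanishes, let $\nu_t$ select a fixed report.

For $\mathcal I\subseteq\{1,\dots,T\}$, define a joint law $P_{\mathcal I}$ of $(Z,J)$ and the transcript. First draw $(Z,J)$, which fixes $b$. Then generate the reports in order. In round $s$, group $t$ draws from $\nu_t(\cdot\mid\tau,O_t)$ if $t\in\mathcal I$, and from $\nu_t(\cdot\mid\tau,O_{ts})$ otherwise.

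Given $(Z,J)$, the trees are independent with laws $\mu_t(\cdot\mid O_t)$. A transcript $\tau$ starting with the correct $b$ occurs exactly when $X_t\in A_t(\tau)$ for all $t$. By telescoping, the true law is $P_{\{1,\dots,T\}}$.

Under $P_\emptyset$, fact (A) shows that $\xi_{R+2}$ is independent of the transcript and $Z_{\le R+1}$ taken together. The event in the lemma then has probability at most $4/B<0.01$. It remains to show that the two laws are at distance at most $0.05$.

*Step 2: reduction to one group.* On the support of $P_\emptyset$, the density ratio of $P_{\mathcal I}$ to $P_\emptyset$ has the form $\prod_{t\in\mathcal I}\Lambda_t$, where $\Lambda_t\ge0$ does not depend on $\mathcal I$. Since $(1-\prod_t\Lambda_t)_+\le\sum_t(1-\Lambda_t)_+$, we obtain

$$d_{TV}(P_{\{1,\dots,T\}},P_\emptyset)\le\sum_{t=1}^Td_{TV}(P_{\{t\}},P_\emptyset). \tag{7}$$

*Step 3: the estimate for one group.* Fix $t$. We realize $P_{\{t\}}$ by letting group $t$ run the protocol on its actual tree, while the other groups draw their reports with independent auxiliary randomness $U$. Let $m_s$ be the report of group $t$ in round $s$, and let $\tau_s$ be the transcript preceding it. Then

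$$D(P_{\{t\}}\|P_\emptyset)=\sum_{s\le R,\ s<t}\mathbb E\log\frac{\nu_t(m_s\mid\tau_s,O_t)}{\nu_t(m_s\mid\tau_s,O_{ts})}. \tag{8}$$

Fix an index $s$ in this sum, and put

$$E=\big(Z_{\le s},\,O_{ts},\,(J_{t'})_{t'\ne t},\,U\big).$$

In round $s$, only groups $t'>t>s$ speak before group $t$. By (A), every report of another group in $\tau_s$ is therefore a function of $E$ and the preceding transcript. Consequently, $\Pi=(m_1,\dots,m_s)$ is a function of $(E,X_t)$, and $\tau_s$ is a function of $(E,\Pi)$.

By (B), given $E$, the tree $X_t$ has law $\mu_t(\cdot\mid O_{ts})$ and is independent of the uniformly distributed remainder $J'$ of the path. Given $(E,O_t)$, it has law $\mu_t(\cdot\mid O_t)$. In both cases, conditioning further on $\tau_s$ amounts to conditioning on $X_t\in A_t(\tau_s)$. The term of (8) with index $s$ thus equals

$$I(m_s;O_t\mid E,\tau_s)\le I(\Pi;O_t\mid E).$$

Since $s<t$, the last node of $O_{ts}$ is not a leaf. Let $X^1,\dots,X^r$ be the labelled subtrees rooted at its children, and let $j$ be the child chosen by $J'$. These subtrees are independent given $E$, and $O_t$ is a function of $(E,J',X^j)$. Because $J'$ is independent of $(X_t,\Pi)$ given $E$, inequality (3) yields

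$$I(\Pi;O_t\mid E)\le I(\Pi;X^j\mid E,J')=\frac1r\sum_{i=1}^rI(\Pi;X^i\mid E)\le\frac{sS}{r}.$$

Hence (8) is at most $T^2S/(2r)$. By Pinsker's inequality, (7) is at most $\frac12T^2\sqrt{S/r}=0.05$. □

We now build two markets whose prices reveal $\xi_{T+1}$.

**Problem 1** (short words). Put

$$\kappa_k(t)=(2q)^k\,\#\{s\le t:k(s)=k\},\qquad \sigma_s=B^{-\kappa_{k(s)}(s-1)},\qquad w_t=\big(B^{\kappa_k(t)}\big)_{k=0}^{K-1}.$$

Since $\kappa_k(T)\le2^kT\le T^2$, the entries of $w_t$ are at most $\beta:=B^{T^2}$. Let

$$Y=2T\beta,\qquad M_t=\beta^{4(T+1-t)},\qquad \Omega_t=\{0,\dots,M_t-1\}^K.$$

Take $Z_t=(\xi_t,\zeta_t)$ for $t\le T$, where $\zeta_t$ is uniform on $\Omega_t$ and independent of $\xi_t$. Take $Z_{T+1}=\xi_{T+1}$. With $\bar p=\lfloor\beta p^\circ\rfloor/\beta$, define for $t\le T$

$$b_t=M_t(Y-\lfloor y_t\rfloor)w_t+\zeta_t,\qquad b_{T+1}=-\beta\bar p,\qquad \pi_t=(\zeta_t-b_{t+1})\bmod M_t. \tag{9}$$

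The provider has $b=b_1$.

Group $t$ keeps the first leaf of each position in $X_t$. Let $\eta_1<\dots<\eta_n$ be these positions, which are less than $T\beta$, and let $\pi^{(1)},\dots,\pi^{(n)}$ be their keys. Put $\eta_{n+1}=Y$ and $\pi^{(n+1)}=0$. For each $i\le n$, the group has a user with $l_i=0$, $u_i=\alpha_i=1$ and

$$a_i=M_t(\eta_{i+1}-\eta_i)w_t+\pi^{(i)}-\pi^{(i+1)},\qquad \omega_i=\tfrac12M_t(\eta_{i+1}^2-\eta_i^2). \tag{10}$$

**Lemma 4.** *Problem 1 satisfies Assumption 1. With probability at least $0.98$, its solution is $p^*=\bar p$.*

*Proof.* Within one level, the numbers $\sigma_s$ are distinct nonnegative integer powers of $1/B$. Together with the monotonicity of $\kappa_k$, this gives (i). Part (iii) holds because neither $b_{t+1}$ nor $(Z_{<t},\xi_t)$ involves $\zeta_t$.

For (ii), let $n(s,t)$ count the integers of level $k(s)$ in $[s,t]$. Then $\log_Bc_{ts}=(2q)^{k(s)}n(s,t)$ for $s\le t$. Let $h_{i-1}<s<h_i$, and write $j=k(s)$, $k=k(h_i)>j$ and $m=n(h_i,t)\ge1$. The interval $[s,t]$ contains exactly $m$ multiples of $q^k$. It therefore contains fewer than $(m+1)q^{k-j}$ multiples of $q^j$. Hence

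$$\log_Bc_{ts}<2^j(m+1)q^k\le(2q)^km=\log_Bc_{th_i}.$$

Both ends are integers, so (ii) follows.

By (9), $\|b_{t+1}\|_\infty\le M_{t+1}\beta^3\le M_t/B$. Except with probability $2KT/B<0.01$, we thus have $\pi_t=\zeta_t-b_{t+1}$ for all $t$. Assume this and the event of Lemma 2.

Fix $t$, and let $i^*$ index the genuine leaf. For $p\in[0,2]^K$, formula (10) gives

$$\Big|\frac{\omega_i-a_i^Tp}{M_t}-(\eta_{i+1}-\eta_i)\Big(\frac{\eta_i+\eta_{i+1}}2-w_t^Tp\Big)\Big|\le2K. \tag{11}$$

Since $0\le w_t^T(p^\circ-\bar p)\le K$, inequality (6) implies $|w_t^T\bar p-\eta_{i^*}|\le2T$. The midpoint in (11) is at least $\eta_{i^*}+5T$ for $i\ge i^*$, and at most $\eta_{i^*}-5T$ for $i<i^*$. As $3T-2K\ge1$, we get $\omega_i-a_i^T\bar p\ge M_t$ in the first case and $\omega_i-a_i^T\bar p\le-M_t$ in the second.

At the price $\bar p$, the users $i\ge i^*$ therefore choose intensity 1, and the others choose 0. The load of the group telescopes to

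$$\sum_{i\ge i^*}a_i=M_t(Y-\lfloor y_t\rfloor)w_t+\pi_t=b_t-b_{t+1}. \tag{12}$$

Summing over $t$ gives $H(\bar p)=\beta\bar p+b_{T+1}=0$. □

**Theorem 2.** *Assume (4). There is a distribution of markets with $K$ periods, $N$ users, $l_j=0$, $u_j=\alpha_j=1$, and nonnegative integer data of word length*

$$L=18\,T^3\lceil\log N\rceil,$$

*with the following property. Every protocol with $S$-bit reports and fewer than $q^K-1$ rounds outputs a point within $N^{-3q^K}$ of $p^*$, in the maximum norm, with probability less than $1/10$.*

*Proof.* Take Problem 1. Its data are nonnegative integers of size at most $\beta^{4T+4}\le N^{18T^3}$. We may assume that the protocol has exactly $R=T-1$ rounds.

Suppose that $p^*=\bar p$ and that the output $\tilde p$ has the stated accuracy. Both $N^{-3q^K}$ and $1/\beta$ are at most $B^{-T-1}$, so $|\tilde p_0-p^\circ_0|\le2B^{-T-1}$. Since $\sigma_{T+1}\ge B^{-T}$, the number

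$$\hat\xi=\sigma_{T+1}^{-1}\,e_0^T\Big(\tilde p-\sum_{s\le T}\xi_sv_s\Big)$$

is within $2/B$ of $\xi_{T+1}$. By Lemmas 3 and 4, the probability of success is at most $0.06+0.02$. □

The groups in Problem 1 have loads of very different sizes. The next problem shows that poor conditioning is not essential, at the cost of longer words.

**Problem 2** (good conditioning). Starting from $\sigma_1=1$, put

$$w_t=\big((B/\sigma_t)^{k+1}\big)_{k=0}^{K-1},\qquad \gamma_t=(\sigma_t/B)^{2K+1},\qquad \sigma_{t+1}=\gamma_t/B.$$

Take $Z_s=\xi_s$, $\pi_t=\xi_{t+1}$ and $\Omega_t=[0,1)$. Put $Y=1/\sigma_{T+1}$, and write $\bar\xi=\lfloor Y\xi\rfloor/Y$ for $\xi\in[0,1)$.

A *pair* consists of a leaf of some $X_t$ and a profile $a\in\{w_t,w_t+e_0,\dots,w_t+e_{K-1}\}$. There are at most $N/5$ pairs, and each has $\gamma_t\|a\|^2\le4K/B$. The deterministic matrix $Q=I+\sum_{\rm pairs}\gamma_taa^T$ therefore satisfies $I\preceq Q\preceq\frac32I$.

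For a leaf of $X_t$ with key $\pi$, define

$$z_{w_t+e_k}=\bar\pi\,e_k^TQv_{t+1},\qquad z_{w_t}=-\sum_kz_{w_t+e_k}.$$

Then $\sum_az_aa=\bar\pi Qv_{t+1}$ and $|z_a|\le2K\sigma_{t+1}<\gamma_t$. Let $\chi(y)=\mathrm{mid}(0,1,3T+1-|y|)$. To a pair whose leaf has position $\eta$, assign the function

$$\psi(y)=\gamma_t\,\mathrm{mid}(-Y,Y,y)-z_a\,\chi(y-\eta).$$

It is constant on each side of $[-Y,Y]$. Inside this interval it has five affine pieces, with slopes in $(0,2\gamma_t)$.

For each piece, give group $t$ a user with profile $a$ and $l=0$. Its $\omega$ is the right endpoint of the piece, its $1/\alpha$ is the slope, and its $u$ is the rise. The intensities of these five users sum to $\gamma_tY-\psi(a^Tp)$. Finally, set

$$\beta=1,\qquad b=-\bar\xi_1Qv_1+\sum_{\rm pairs}\gamma_tYa.$$

**Theorem 3.** *Assume (4). There is a distribution of markets with $K$ periods, $N$ users and word length $O((2K+3)^T\log N)$, in which every Clarke generalized Jacobian $V$ of $H$ satisfies $I\preceq V\preceq2I$, with the following property. Every protocol with $S$-bit reports and fewer than $q^K-1$ rounds outputs $p^*$ with probability less than $1/10$.*

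*Proof.* Take Problem 2. Parts (i) and (iii) of Assumption 1 are immediate. For (ii), use $k(h_i)>k(s)$, $\sigma_{h_i}\ge\sigma_t$ and $\sigma_s\le1$ to obtain

$$c_{th_i}\ge(B/\sigma_t)^{k(s)+2}\sigma_t=B\,(B/\sigma_t)^{k(s)+1}\ge Bc_{ts}.$$

All data are dyadic. Induction gives $\log_BY\le(2K+3)^T$, and this gives the word length.

By construction,

$$H(p)=p-\bar\xi_1Qv_1+\sum_{\rm pairs}a\,\psi(a^Tp).$$

All slopes of $\psi$ lie in $[0,2\gamma_t]$, so $I\preceq V\preceq2Q-I\preceq2I$.

Assume the event of Lemma 2, and put $\bar p=\sum_{s\le T+1}\bar\xi_sv_s$. Then $0\le w_t^T(p^\circ-\bar p)\le1$. By (6), every profile $a$ of group $t$ satisfies $|a^T\bar p-\lfloor y_t\rfloor|\le T+3\le3T$, and also $|a^T\bar p|<Y$. Thus $\chi$ equals 1 for the genuine leaf and 0 for all other leaves. It follows that

$$H(\bar p)=Q\bar p-\bar\xi_1Qv_1-\sum_{t\le T}\bar\xi_{t+1}Qv_{t+1}=0.$$

Hence $p^*=\bar p$. Together with $Z_{\le T}$, this price determines $\xi_{T+1}$ to within $1/Y\le2/B$. Lemma 3 with $R=T-1$ bounds the probability of success by $0.06+0.01$. □

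## 5. Application to Real-Time Pricing in a Smart Grid

Let $R_K(N,W)$ be the least number of rounds that suffices, for every word length, to compute $p^*$ with reports of $W$ words. Throughout this section, a protocol must succeed with probability at least $2/3$ on every market of the class considered.

**Theorem 4.**

(i) *Fix $K$. For $N\ge4$ and $(\log N)^{c_K}\le W\le N$,*

$$R_K(N,W)=\Theta\Big(\Big(\frac{\log N}{\log W}\Big)^K\Big),$$

*with constants depending only on $K$. The lower bound already holds for word length $O((\log N)^{3K+1})$.*

(ii) *Fix $K$ and $0<\delta<1/(2K)$. For large $N$, computing $p^*$ with reports of $N^\delta$ bits requires at least $(K\delta)^{-K}-1$ rounds. This holds even for markets of word length $O_{K,\delta}(\log N)$ in which all generalized Jacobians satisfy $I\preceq V\preceq2I$.*

(iii) *Fix an integer $c\ge1$. For large $K$ and $N=2^{(4c+6)K^2}$, there is a word length $L\le2^{4K}$ for which computing $p^*$ with reports of $(KL)^c$ bits requires at least $2^K-1$ rounds.*

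*Proof.* (i) The upper bound is Theorem 1 with $\rho=W^{1/c_K}$.

For the lower bound, consider $3\le q\le\log N$, take $L$ from Theorem 2, and put $S=WL$. Then $T\le W^K$ and $L\le36W^{3K+1}$. Hence $10KT\,r^{K(q-1)}\le W^{Cq}$ for a constant $C=C(K)\ge1$.

Choose $q=\lfloor\log N/(C\log W)\rfloor$. If $q\ge3$, then (4) holds, and Theorem 2 gives $q^K-1$ rounds. Otherwise $\log N/\log W$ is bounded, and it suffices that at least one round is necessary.

(ii) Take $q=\lceil1/(K\delta)\rceil\ge3$ and $S=\lfloor N^\delta\rfloor$. Since $K(q-1)\delta<1$, condition (4) holds for large $N$. Apply Theorem 3.

(iii) Take $q=2$, take $L$ from Theorem 2, and put $S=(KL)^c$. For large $K$, we have $KL\le2^{4K}$ and $r\le2^{(4c+5)K}$. Thus (4) holds, and Theorem 2 applies. □

**Remark 1.** An affine piece of $H$ can be collected in one report of $O(K^2L)$ bits, at an arbitrary real trial price. It gives $H(p)$ and a generalized Jacobian exactly. The lower bounds therefore cover the LM algorithm of [2] applied to (1), in exact arithmetic and with any rule for the LM parameter. They also cover smoothing, interior-point and splitting methods, including those that keep variables at the users, provided that what is collected in a round fits into the report.

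**Remark 2.** The word length must grow with the lower bound, because the ellipsoid method finds $p^*$ in a number of rounds polynomial in $K$ and $L$. Theorem 4(iii) shows that, with reports of polynomial length, this cannot be improved to a polynomial in $K$, $\log N$ and $\log L$.

With linear utilities and fixed supply, pricing becomes least absolute deviations regression, that is, the minimization of $\sum_i|g_i^Tp-f_i|$ over $p\in\mathbb R^K$. The lower bound carries over.

**Corollary 1.** *Assume (4), and let $S\ge L$, with $L$ as in Theorem 2. Consider least absolute deviations problems with $K$ unknowns, $2N+2K+1$ rows and $O(L)$-bit integer data. Any streaming algorithm with $S$ bits of memory, whose final state gives an exact minimizer with probability at least $2/3$, needs at least $q^K-3$ passes.*

*Proof.* Use Problem 1 with $b_{T+1}=0$, which preserves Assumption 1. With probability at least $0.98$, the proof of Lemma 4 and (12) give $b=\sum_ja_jx_j^*$, where $x^*$ is the zero-one vector of intensities at $\bar p$. In this event,

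$$\phi_0(p):=b^Tp+\sum_j\max(0,\omega_j-a_j^Tp)\ \ge\ \sum_j\omega_jx_j^*=\phi_0(\bar p).$$

Equality requires every $\omega_j-a_j^Tp$ to have the weak sign that it has at $\bar p$.

Put $C=2K2^L$, and consider the regression objective

$$2|C+b^Tp|+\sum_k\big(|p_k|+|p_k-2|\big)+\sum_j\big(|\omega_j-a_j^Tp|+|C-a_j^Tp|\big).$$

It is at least $2\phi_0$ plus a constant, with equality exactly on $[0,2]^K$. Every minimizer $p$ therefore lies in this cube and has the weak signs above.

Apply (11) to group $T$, for $i=i^*$ and, if $i^*>1$, for $i=i^*-1$. It gives $w_T^Tp<\eta_{i^*+1}$ and, if $i^*>1$, $w_T^Tp>\eta_{i^*-1}$. The genuine position is thus one of the at most two positions adjacent to $w_T^Tp$.

Each pass is simulated by one round. Suppose that $T-3$ passes suffice. In one more round, the provider broadcasts $p$, and group $T$ reports one of the adjacent positions at random. With probability at least $(2/3-0.02)/2$, this is $\lfloor y_T\rfloor$. Together with $Z_{<T}$, it determines $\xi_T$ to within $1/B$. This contradicts Lemma 3 with $R=T-2$. □

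For fixed $K$ and $\delta<1/(2K)$, and large $N$, exact regression with $N^\delta$ bits of memory thus needs at least $(K\delta)^{-K}-3$ passes. Linear programs in $K$ variables need only $O(K/\delta)$ passes [9].

## 6. Conclusions

For a fixed number of periods and reports of $(\log N)^{c_K}$ to $N$ words, we determined the number of rounds needed for exact real-time prices up to a constant factor. Each additional period multiplies this number by about $\log N/\log W$. The nesting in multidimensional search is therefore unavoidable in this model, and no LM parameter, smoothing function or sampling scheme removes it. For reports of $N^\delta$ bits, with small fixed $\delta$, good conditioning does not remove it either.

The bounds are worst-case statements, and their constants do not match as functions of $K$. They need loads that extend over several periods. They do not apply when users may exchange large amounts of data directly with one another. It remains open which restrictions on the profiles bring the exponent down to one, and what happens when the report visits the users in random order.

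## References

[1] P. Samadi, A.-H. Mohsenian-Rad, R. Schober, V. W. S. Wong, and J. Jatskevich, "Optimal real-time pricing algorithm based on utility maximization for smart grid," in *Proceedings of IEEE SmartGridComm*, pp. 415–420, 2010.

[2] L. Song and Y. Gao, "A modified nonsmooth Levenberg–Marquardt algorithm for the general mixed complementarity problem."

[3] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *Journal of the ACM*, vol. 31, pp. 114–127, 1984.

[4] N. Megiddo and A. Tamir, "Linear time algorithms for some separable quadratic programming problems," *Operations Research Letters*, vol. 13, pp. 203–211, 1993.

[5] L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM Journal on Computing*, vol. 45, pp. 1729–1761, 2016.

[6] B. Cui, H. Li, and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465, 2026.

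[7] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-structured integer and linear programming in strongly polynomial and near linear time," in *Proceedings of SODA*, 2021, arXiv:2002.07745.

[8] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete & Computational Geometry*, vol. 37, pp. 79–102, 2007.

[9] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proceedings of PODS*, 2019.

[10] J. I. Munro and M. S. Paterson, "Selection and sorting with limited storage," *Theoretical Computer Science*, vol. 12, pp. 315–323, 1980.

[11] S. Guha and A. McGregor, "Tight lower bounds for multi-pass stream computation via pass elimination," in *Proceedings of ICALP*, 2008.

[12] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, pp. 231–243, 1987.

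[13] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proceedings of SODA*, 2020.

[14] N. Alon, N. Nisan, R. Raz, and O. Weinstein, "Welfare maximization with limited interaction," in *Proceedings of FOCS*, 2015.

[15] K. L. Clarkson, "New applications of random sampling in computational geometry," *Discrete & Computational Geometry*, vol. 2, pp. 195–222, 1987.

[16] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *Journal of Computer and System Sciences*, vol. 57, pp. 37–49, 1998.

[17] T. S. Jayram, "Hellinger strikes back: a note on the multi-party information complexity of AND," in *Proceedings of APPROX–RANDOM*, 2009.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley, 2006.
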